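# Nearly tight bounds on local search with large swaps for *k*-means clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $k$-means problem asks for $k$ centers in $\mathbb R^d$ that minimize the sum of squared distances from the data points to their nearest centers. Kanungo et al. proved that a solution that cannot be improved by swapping $p$ centers is within a factor $(3+2/p)^2$ of optimal. Their example with ratio $9-\varepsilon$ needs $p=O(\log k)$ and a restricted set of candidate centers. They asked whether the analysis improves for centroidal solutions, that is, for fixed points of Lloyd's algorithm.

We show that the factor 9 survives swaps of linear size. For every $\alpha>0$, all sufficiently small $\gamma>0$ and all sufficiently large $k$, we construct a solution of ratio at least $9-(\ln(1/\gamma))^{-1+\alpha}$ that cannot be improved by moving $\gamma k$ centers to arbitrary points and then running Lloyd's algorithm. The exponent $-1$ is optimal: once $p$ exceeds an absolute constant, every centroidal solution that is stable under $p$-swaps with optimal centers has ratio at most $9-\Omega(1/\log(2k/p))$, in any dimension. For each such fixed $p$, the worst ratio of these solutions is $9-\Theta(1/\log k)$, and the upper bound fails without the centroidal assumption.

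*Keywords:* Clustering; $k$-means; Local search; Lloyd's algorithm; Lower bounds

## 1. Introduction

Given a finite set $P\subset\mathbb R^d$, the *distortion* of a set of centers is the sum of the squared distances from the points of $P$ to their nearest centers. In *$k$-means clustering* one seeks $k$ centers of least distortion. Two local improvement methods are widely used. A stage of *Lloyd's algorithm* moves each center to the centroid of the points it serves, and its fixed points are called *centroidal*. The *$p$-swap heuristic* replaces up to $p$ centers whenever this lowers the distortion.

Building on the work of Arya et al. [3] on $k$-median, Kanungo et al. [15] proved that local optima of the $p$-swap heuristic have ratio at most $(3+2/p)^2$. They also gave a grid example with ratio $9-\varepsilon$. That example has two limitations. Its number of centers is exponential in $p$, so it applies only when $p=O(\log k)$. Also, as its authors point out, it assumes that new centers come from a prescribed candidate set. The algorithm they recommend is a hybrid that follows each swap by a run of Lloyd's algorithm, and they ask whether centroidal local optima admit a tighter analysis.

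Local search has been studied extensively since. Gupta and Tangwongsan [12] simplified the analysis and treated other objectives in general metrics. Friggstad, Rezapour and Salavatipour [11] and Cohen-Addad, Klein and Mathieu [7] showed that swaps of constant size give an approximation scheme in fixed dimension. Beretta et al. [5] reached ratio $9+\varepsilon$ with a faster search. Other heuristics that apply Lloyd stages before judging a swap appear in [8,10]. Methods based on linear programming duality now achieve far better ratios, such as $3+\ln2+\varepsilon$ in polynomial time [1,2], so computational hardness gives no reason for large swaps to stall near 9. We know of no published example with ratio near 9 for swaps of linear size.

In this paper we determine how large the swaps must be to improve on 9. In Section 2 we show that, for $p\ge6480$, a centroidal solution that is stable under $p$-swaps with optimal centers has ratio at most $9-\Omega(1/\log(2k/p))$. In Section 3 we give a nearly matching example for $p=\gamma k$, with $\gamma$ small and $k$ large. It allows swaps with arbitrary points followed by any number of Lloyd stages. Consequently, for $p=p(k)\ge6480$, *the worst ratio of a centroidal local optimum tends to 9 if and only if $p=o(k)$.*

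In Section 4 we show that the upper bound is tight for fixed $p\ge6480$, and that it is false for solutions that are not centroidal. This answers the question of [15] for these swap sizes. All our lower bounds concern the existence of bad local optima. We do not claim that a random initialization reaches them.

## 2. An upper bound for centroidal solutions

Write $\Delta(u,v)=|u-v|^2$. For a set $T$ of centers let $\Delta(u,T)=\min_{v\in T}\Delta(u,v)$ and $\Delta(T)=\sum_{q\in P}\Delta(q,T)$. Fix an optimal solution $O$.

A set $S$ of $k$ centers is *$p$-stable* if no exchange of $j\le p$ of its centers for $j$ centers of $O$ lowers its distortion. It is *strongly $p$-stable* if its distortion cannot be lowered by moving at most $p$ centers to arbitrary points and then performing zero or more Lloyd stages. A strongly $p$-stable solution is both $p$-stable and centroidal.

**Theorem 2.1.** *There is an absolute constant $c>0$ such that, in every dimension and for $6480\le p\le k$, every centroidal $p$-stable set $S$ of $k$ centers satisfies*
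$$\Delta(S)\le\Big(9-\frac{c}{\ln(2k/p)}\Big)\Delta(O).$$

View each data point as an edge joining its optimal center to its heuristic center. If the ratio is close to 9, then the edges at a typical optimal center must be nearly orthogonal, and the edges at a typical center of either kind must nearly cancel. These conditions force the centers to spread out, much as harmonic functions force entropy growth of random walks [4]. Centers that are spread out can be divided into profitable swaps.

If $\Delta(O)=0$, then $\Delta(S)=0$ by the bound of [15]. So assume $\Delta(O)>0$. Then every $o\in O$ is the centroid of the nonempty set $N(o)$ of the $n_o$ points it serves. We treat $S$ and $O$ as disjoint labeled sets. In this section $\lesssim$ hides an absolute constant, and
$$X=9\Delta(O)-\Delta(S),\qquad L=\ln(2k/p),\qquad K=80.$$

Let $o_q$ and $s_q$ be the centers serving $q$ in $O$ and $S$. Define
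$$u_q=q-o_q,\qquad w_q=s_q-q,\qquad e_q=u_q+w_q,\qquad z_q=w_q-3u_q.$$
Thus $4u_q=e_q-z_q$ and $4w_q=3e_q+z_q$. A bar, or "avg", denotes the uniform average over the relevant set $N(o)$. Since $\bar u=0$, we have $\bar e=\bar z$. Put
$$r_o^2=\operatorname{avg}|e_q|^2,\qquad r_q=r_{o_q},\qquad \delta_q=|z_q|^2+\big||e_q|^2-r_q^2\big|.$$
Let $D_o=\sum_{q\in N(o)}\delta_q$, $D=\sum_oD_o$ and $V=\sum_qr_q^2=\sum_q|e_q|^2$.

### 2.1. The test swaps

For $q,q'\in N(o)$, the cost of reassigning $q$ to $s_{q'}$ is
$$b(q,q')=\Delta(q,s_{q'})-\Delta(q,s_q)=|e_{q'}|^2-2u_q\cdot e_{q'}+|u_q|^2-|w_q|^2\ge0.\tag{1}$$
We choose $q'$ at random, with a slight preference for short edges. Let $\chi_{q'}$ be the indicator of $|e_{q'}|\le r_o$, and set
$$\nu_o(q')=\frac{1+(\chi_{q'}-\bar\chi)/2}{n_o}\in\Big[\frac1{2n_o},\frac3{2n_o}\Big].$$
Under $\nu_o$ the mean of $|e_{q'}|^2$ is $r_o^2-\frac14\operatorname{avg}\big||e_{q'}|^2-r_o^2\big|$. Let $b_q$ be the mean of $b(q,q')$ under $\nu_o$. From $\bar u=0$ and the identity
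$$2|u|^2+|e|^2-2|w|^2=6|u|^2-\tfrac23|w|^2-\tfrac13|z|^2$$
we get
$$\sum_qb_q-\big(\Delta(S)-\Delta(O)\big)\le\tfrac23X-\tfrac14D.\tag{2}$$

We also have
$$\begin{aligned}2b_q\ge\operatorname{avg}_{q'}b(q,q')&=r_q^2-\tfrac12e_q\cdot(e_q+z_q)-\tfrac12(e_q-z_q)\cdot\bar z\\&\ge r_q^2-\tfrac34\big(|e_q|^2+|z_q|^2+|\bar z|^2\big)\ge\tfrac14r_q^2-\tfrac34\big(\delta_q+|\bar z|^2\big).\end{aligned}$$
Since $n_o|\bar z|^2\le D_o$, every $H\subseteq P$ satisfies
$$\sum_{q\in H}r_q^2\le8\sum_{q\in H}b_q+6D.\tag{3}$$

Let $x_{os}=\nu_o\{q:s_q=s\}$. Call $s\in S$ *big* if $\sum_ox_{os}>K$, and *small* otherwise. By the integrality of transportation polytopes, there is a random map $\pi:O\to S$ with $\Pr[\pi(o)=s]=x_{os}$ under which each small center always has at most $K$ preimages and each big center at least $K$.

Consider a partition of $S\cup O$ into *cells* of size at most $p/K$. A pair $(o,s)\in O\times S$ is *linked* if $s$ is big or if $o$ and $s$ share a cell. The *backup cost* $\beta_q\in[0,\infty]$ is the least of the following numbers:

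- $\Delta(q,s)-\Delta(q,s_q)$, over linked pairs $(o_q,s)$;
- $\max\{\Delta(q,o),\Delta(q,s)\}-\Delta(q,s_q)$, over all linked pairs $(o,s)$.

The next lemma is our only use of stability. It combines the grouping with lonely centers from [3,15] with the idea of deriving swaps from a random partition, as in [11].

**Lemma 2.1.** *For any random partition into cells of size at most $p/K$,*
$$D+\sum_q\mathbb E\big(b(q,q')-\beta_q\big)_+\lesssim X,$$
*where $q'$ is drawn from $\nu_{o_q}$ independently of the partition. In particular $X\ge0$.*

**Proof.** Draw $\pi$ independently of the partition, and call a center of $S$ *lonely* if it has no preimage. Give each center with $j\ge1$ preimages $j-1$ lonely centers of its own. This uses every lonely center exactly once.

We form *units* as follows. A small center that is not lonely forms one unit with its preimages and its lonely centers. For a big center, we *discard* a uniformly random preimage and match the other preimages with its lonely centers, each pair forming a unit. Big centers and discarded centers belong to no unit. Every unit has equally many members in $S$ and $O$, at most $K$ of each.

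Each unit independently selects a uniformly random member. Units whose selections lie in the same cell are merged into one swap, which has size at most $p$.

In each swap, send $q$ to $o_q$ if that center is inserted. Otherwise, if $s_q$ is removed, send $q$ to its nearest available center. A point is reassigned in this second way in at most one swap, and never if $s_q$ is big. When this happens $\pi(o_q)$ is available, so the cost is at most $B_q=\Delta(q,\pi(o_q))-\Delta(q,s_q)$. This variable is distributed as $b(q,q')$.

Condition on $\pi$ and the partition, and let $(o,s)$ be a linked pair attaining $\beta_q$. If $s$ is big, it is never removed. Otherwise, with probability at least $\frac12(2K)^{-2}$, the center $o$ is not discarded and lies in the same swap as $s$. In both cases every swap leaves $o$ or $s$ available, and the reassignment costs at most $\min\{B_q,\beta_q\}$.

Let $H$ be the set of points with $s_q$ big, and let
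$$g(o)=\sum_{q\in N(o)}\big(|w_q|^2-|u_q|^2\big)\le n_or_o^2+D_o.$$
Summing the stability inequalities over the swaps gives
$$0\le\Delta(O)-\Delta(S)+\mathbb E\sum_{o\text{ discarded}}g(o)+\sum_{q\notin H}\Big(b_q-\frac{\mathbb E(B_q-\beta_q)_+}{8K^2}\Big).$$
The center $o$ is discarded with probability at most $\nu_o(H\cap N(o))/K$. By (3), the expected sum over discarded centers is therefore at most
$$\frac3{2K}\sum_{q\in H}r_q^2+\frac DK\le\frac12\sum_{q\in H}b_q+\frac D8.$$
Together with (2), this yields
$$\frac D8+\frac12\sum_{q\in H}b_q+\frac1{8K^2}\sum_{q\notin H}\mathbb E(B_q-\beta_q)_+\le\frac23X.$$
The lemma follows, since $\mathbb E(B_q-\beta_q)_+\le b_q$. □

### 2.2. Three partitions

The first partition shows that the edges at an optimal center are nearly orthogonal. Let
$$W_o=\sum_{q\in N(o)}\operatorname{avg}_{q'}\big|u_q\cdot(e_{q'}-\bar e)\big|.$$

**Lemma 2.2.** $\sum_oW_o\lesssim X$.

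**Proof.** Let $\pi'$ be an independent copy of $\pi$. Each small center forms a cell with its preimages under $\pi'$, and all other cells are singletons. Cells have size at most $K+1\le p/K$. Every pair $(o,\pi'(o))$ is linked, so $\beta_q$ is at most an independent copy $b(q,q'')$ of $b(q,q')$. By symmetry and the lower bound on $\nu_o$,
$$\mathbb E\big(b(q,q')-b(q,q'')\big)_+\ge\tfrac18\operatorname{avg}_{q'}\big|b(q,q')-\operatorname{avg}_{q''}b(q,q'')\big|.$$
By (1), the expression inside the absolute value is $|e_{q'}|^2-r_q^2-2u_q\cdot(e_{q'}-\bar e)$. Sum over $q$ and apply Lemma 2.1. □

The second partition lets us attach a length scale to each heuristic center. Let $t_s$ be the distance from $s$ to $O$. Call $q$ *regular* if $\delta_q<r_q^2/2$ and $|e_q|\le64t_{s_q}$.

**Lemma 2.3.** *The sum of $r_q^2$ over the points that are not regular is $\lesssim X$.*

**Proof.** Points with $\delta_q\ge r_q^2/2$ contribute at most $2D$. Let $H$ be the set of points with $|e_q|>64t_{s_q}$.

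Let each $s\in S$ choose a nearest optimal center. Every chosen center forms a cell with the closest of the centers that chose it, and all other cells are singletons. Then for each $s$ there is a linked pair whose members both lie within distance $2t_s$ of $s$. For $q\in H$ it follows that
$$\beta_q\le4t_{s_q}|w_q|+4t_{s_q}^2\le\tfrac1{16}\big(|e_q|^2+|z_q|^2\big)\le\tfrac1{16}(r_q^2+\delta_q).$$
Lemma 2.1 gives $\sum_Hb_q\le\frac1{16}\sum_Hr_q^2+O(X)$. Now substitute this in (3). □

If $t_s>0$, let the *scale* $\sigma_s$ be the power of two in $[64t_s,128t_s)$. Every point $q$ served by $s$ has $\sigma_s\le128|e_q|$. A regular point has $t_{s_q}>0$ and $|e_q|\le\sigma_{s_q}$, and $\sigma_{s_q}$ is one of the at most ten powers of two in $[r_q/2,256r_q]$.

Let $R^2=8\ln(40Kk/p)\lesssim L$. A center $s$ with $t_s>0$ is *light* if the ball of radius $R\sigma_s$ about it contains at most $p/(2K)$ members of $S\cup O$. It is *heavy* otherwise. The third partition is a locality-sensitive hash [14], built by correlated sampling [16].

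**Lemma 2.4.** *The sum of $r_q^2$ over the regular points with $s_q$ light is $\lesssim X$.*

**Proof.** For a scale $\sigma$, let $f_v$ be the Gaussian density with mean $v$ and covariance $\sigma^2I$. Take a unit-rate Poisson process of triples (location, height, time) in $\mathbb R^d\times(0,\infty)^2$. Let $Y_v^\sigma$ be its earliest point under the graph of $f_v$. Then
$$\Pr[Y^\sigma_v=Y^\sigma_{v'}]=\frac{\int\min(f_v,f_{v'})}{\int\max(f_v,f_{v'})}.$$
The denominator lies in $[1,2]$. The numerator is the probability that a standard normal variable exceeds $|v-v'|/(2\sigma)$ in absolute value. So the ratio is at least $0.3$ if $|v-v'|\le\sigma$, and at most $e^{-R^2/8}$ if $|v-v'|>R\sigma$.

Each $s$ with $t_s>0$ uses the scale $\sigma_s$. Each $o$ with $r_o>0$ independently uses a random power of two in $[r_o/2,256r_o]$. Centers with the same scale and the same sample form a cell. Cells larger than $p/K$ are broken into singletons, and centers without a scale are singletons too.

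Let $q$ be regular with $s=s_q$ light. At scale $\sigma_s$, the expected number of centers outside the ball about $s$ that have the same sample as $s$ is at most $2ke^{-R^2/8}=p/(20K)$. This number exceeds $p/(2K)$ with probability at most $0.1$. Hence $o_q$ and $s$ share a cell, making $\beta_q=0$, with probability at least $(0.3-0.1)/10$. Apply Lemma 2.1 and (3). □

### 2.3. Using the centroidal property

**Lemma 2.5.** *Let $H$ be the set of regular points with $s_q$ heavy. Then*
$$\sum_{q\in H}r_q^2\lesssim\sqrt L\,X+\sqrt{LXV}.$$

**Proof.** Assume $H\ne\emptyset$. Scan the balls about the heavy centers in order of increasing radius, keeping each ball that is disjoint from those already kept. The centers of the kept balls form a set $M$ with $|M|\le4Kk/p$. Every heavy $s$ is within distance $2R\sigma_s$ of $M$.

Let $m(y)$ be the point of $M$ nearest to $y$, and let $Z$ be a standard Gaussian vector. We claim that for all $x$ and $\sigma$,
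$$\mathbb E|m(x+\sigma Z)-x|^2\lesssim\Delta(x,M)+\sigma^2L.\tag{4}$$
Indeed, for $y=x+\sigma Z$ we have $|m(y)-m(x)|^2\le2(y-m(x))\cdot(m(y)-m(x))$. So $|m(y)-m(x)|$ is at most $2|x-m(x)|$ plus $2\sigma$ times the largest absolute value of at most $|M|$ standard normal variables. This maximum has second moment $\lesssim\ln(2|M|)\lesssim L$.

For heavy $s$, put $\varphi(s)=s-\mathbb E\,m(s+\sigma_sZ)$. By (4), $|\varphi(s)|\lesssim\sqrt L\,|e_q|$ for every $q$ served by $s$. Because $S$ is centroidal,
$$\sum_{q:\,s_q\text{ heavy}}w_q\cdot\varphi(s_q)=0.$$
Since $|w_q||e_q|\le r_q^2+\delta_q$, Lemma 2.3 shows that the points outside $H$ contribute $O(\sqrt L\,X)$ in absolute value. Using $3u_q=w_q-z_q$ and the Cauchy–Schwarz inequality, we obtain
$$\sum_{q\in H}u_q\cdot\varphi(s_q)\lesssim\sqrt L\,X+\sqrt{LXV}.\tag{5}$$
For $q\in H$ we have $u_q\cdot e_q\ge(|e_q|^2-|z_q|^2)/8\ge r_q^2/16$. Hence
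$$r_q^2/16\le u_q\cdot\varphi(s_q)+u_q\cdot\mathbb E\big[m(s_q+\sigma_{s_q}Z)-o_q\big].\tag{6}$$

It remains to sum the last term. Fix $o$ and $\sigma$ for which the set $H'=\{q\in H:o_q=o,\ \sigma_{s_q}=\sigma\}$ is nonempty. For $q\in H'$ let
$$a_q=\exp\big(Z\cdot e_q/\sigma-|e_q|^2/(2\sigma^2)\big),$$
and let $a_q=0$ on the rest of $N(o)$. Then $0\le\mathbb E\,a_qa_{q'}\le3$, because $|e_q|\le\sigma$ on $H'$. Put $U=\operatorname{avg}a_qu_q$. By a change of Gaussian measure, the last terms of (6) sum over $H'$ to
$$n_o\,\mathbb E\big[U\cdot(m(o+\sigma Z)-o)\big].\tag{7}$$

Write $4U=U_1-U_2$, where $U_1=\operatorname{avg}a_q(e_q-\bar e)$ and $U_2=\operatorname{avg}a_q(z_q-\bar z)$. Then $3|U|^2\le U\cdot U_1+|U_2|^2/4$. Expanding the averages gives $\mathbb E\,U\cdot U_1\le3W_o/n_o$ and $\mathbb E|U_2|^2\le3D_o/n_o$. Thus $\mathbb E|U|^2\le(W_o+D_o)/n_o$.

The center $o$ is within distance $(2R+1)\sigma$ of $M$, and $\sigma\le256r_o$. By (4), the quantity (7) is therefore $\lesssim\sqrt{L(W_o+D_o)\,n_or_o^2}$. Each $o$ occurs with at most ten scales. By Cauchy–Schwarz and Lemmas 2.1 and 2.2, the total is $\lesssim\sqrt{LXV}$. Combining this with (5) and (6) proves the lemma. □

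Lemmas 2.3–2.5 cover all the data points. Since $L\ge\ln2$, they give $V\lesssim\sqrt L\,X+\sqrt{LXV}$, and hence $V\lesssim LX$. Finally,
$$\Delta(O)=\tfrac1{16}\sum_q|e_q-z_q|^2\le\tfrac18(V+D)\lesssim LX.$$
This proves Theorem 2.1.

## 3. A nearly tight example for swaps of linear size

**Theorem 3.1.** *For every $\alpha>0$ there is $\gamma_0>0$ with the following property. For each $\gamma\in(0,\gamma_0]$ and all sufficiently large $k$, there are a finite set $P$ in dimension $O_{\alpha,\gamma}(\log k)$ and a set $T^*$ of $k$ centers such that*

(i) *$T^*$ is strongly $\lfloor\gamma k\rfloor$-stable, and*

(ii) *$\Delta(T^*)$ is positive and at least $9-(\ln(1/\gamma))^{-1+\alpha}$ times the optimal distortion.*

As in [15], the data points lie about a quarter of the way along the edges of a bipartite graph. In place of a grid we use a random sample of a noise graph over a code, in which all small sets of linear size expand. Sampling a geometric graph to obtain a bad instance follows Feige and Schechtman [9].

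The main difficulty is that an arbitrary point of space might serve many unrelated edges cheaply. The code is designed to prevent this. We then show that one side of the graph is surrounded by a barrier of high distortion, and we take the best solution inside the barrier.

The auxiliary notation of Section 2 is no longer in force. Fix an integer $t\ge6$, and let $m=2^b-1$ be sufficiently large in terms of $t$. Constants in estimates involving $m$ may depend on $t$. Put
$$\varepsilon=m^{5-t},\qquad\theta=\tfrac14+\varepsilon,\qquad\xi=e^{-\beta}=m^{-1-1/t}.$$

### 3.1. The inner code

We identify a binary word $g$ with its support, so that $|g|$ is its Hamming weight. In a linear code of length $m$ and minimum distance greater than $2t$, deleting $t$ elements from each nonzero codeword is an injective operation. Hence, for $y>0$,
$$\sum_{g\ne0}y^{|g|}\le y^t(1+y)^m.\tag{8}$$

**Lemma 3.1.** *There is a linear code $C\subseteq\mathbb F_2^m$ of minimum distance greater than $2t$ for which the probability distribution $\mu(g)=\xi^{|g|}/Z$ on $C$ satisfies*

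(a) *$m^{-t-3}\le1-\mu(0)=O(m^{-t})$, and*

(b) *$0\le\mathbb E_\mu\chi\le1-m^{-t-4}$ for every nontrivial character $\chi$ of $C$.*

**Proof.** Start with the BCH code of length $m$, which has minimum distance greater than $2t$ and at most $(m+1)^t$ cosets [17]. By convexity, $\Omega(m^{t+2})$ pairs of distinct $(t+1)$-sets lie in a common coset. Each such pair sums to a codeword of weight $2t+2$, and each codeword arises $O(1)$ times.

Give $g$ the mass $\xi^{|g|}$. The nonzero codewords have total mass $\Omega(m^{-t-2-2/t})\ge3m^{-t-3}$. As long as some subcode of index two has a complement of mass less than $m^{-t-4}$, pass to that subcode. This happens at most $m$ times, so the remaining nonzero words have mass at least $2m^{-t-3}$. By (8), $Z=1+O(m^{-t})\le2$. Both claims follow. □

For $c,g\in C$ let $q(c,g)=(1-\theta)c+\theta(c\oplus g)\in[0,1]^m$. We control the edges near an arbitrary point by an exponential sum of the kind used in rate-distortion theory [6]:
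$$F(z)=\sum_{c,g\in C}\xi^{(1-\theta^2)|g|+\Delta(q(c,g),z)}.$$

**Lemma 3.2.** *For all $z\in\mathbb R^m$, $F(z)\le Z^2\exp(O(\beta m^{1-2t}))$.*

**Proof.** Let $z$ maximize $F$, so that $F(z)\ge F(0)\ge1$. The gradient vanishes at $z$, so $z$ is the mean of the points $q(c,g)$ weighted by the terms of $F(z)$. In particular $z\in[0,1]^m$. Let $c_0$ be a nearest binary word, and let $\zeta_i=|z_i-c_{0,i}|\le1/2$.

Each term of $F(z)$ is a product over coordinates. The $i$th factor is $\xi^{\zeta_i^2}$ if $(c_i,g_i)=(c_{0,i},0)$. In the other three cases the exponent is larger by $1-2\zeta_i$, $1-2\theta\zeta_i$ or $2(1-\theta)(1-\zeta_i)$, and each of these is at least $1-2\zeta_i$.

For large $m$ we have $3\xi^{1-2\zeta_i}\le3e^2\xi+\beta\zeta_i^2/2$. To check this, treat the ranges $[0,1/\beta]$, $[1/\beta,1/4]$ and $[1/4,1/2]$ separately. It follows that
$$1\le F(z)\le\prod_i\xi^{\zeta_i^2}\big(1+3\xi^{1-2\zeta_i}\big)\le\exp\Big(3e^2m^{-1/t}-\frac\beta2\sum_i\zeta_i^2\Big).$$
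Thus every $\zeta_i$ is at most $1/\beta$, and the term of $(c,g)$ is at most $(e^2\xi)^{|(c\oplus c_0)\cup g|}$.

The terms with $(c,g)\ne(c_0,0)$ sum to at most $(1+3e^2\xi)^m-1<1$. Therefore $c_0\in C$. Reflecting the coordinates in $c_0$ is a symmetry of $F$, so we may assume that $c_0=0$. Since $e^2\xi\le1/m$, (8) shows that these terms in fact sum to at most
$$2\sum_{c\ne0}(2/m)^{|c|}(1+1/m)^m=O(m^{-t}).$$
As $z$ is the weighted mean, $|z|=O(m^{1/2-t})$. Jensen's inequality with the same weights gives $F(0)\ge F(z)e^{-\beta|z|^2}$.

It remains to estimate
$$F(0)=\sum_{c,g\in C}\xi^{|c|+|g|-2\theta|c\cap g|}.$$
The terms with $c=0$ or $g=0$ sum to $2Z-1\le Z^2$. Fix $c\ne0$, and sum $\xi^{|g|-2\theta|c\cap g|}$ over $g\ne0$.

- The words with $|g\setminus c|\ge t$ contribute at most $\xi^t2^{|c|}(1+\xi)^m$, by deleting $t$ elements outside $c$.
- Every other word is determined by $g\cap c$, and contributes at most $\xi^{(1-2\theta)(2t+1)}\le\xi^t$.

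The sum is therefore $O(2^{|c|}\xi^t)$. By (8), $F(0)\le Z^2+O(m^{-2t})$. □

### 3.2. The random graph

Let $h=\mathbb E_\mu|g|\in[m^{-t-3},1]$, and let $I=\ln|C|-\ln Z-\beta h$. This is $\ln|C|$ minus the entropy of $\mu$, so $I>0$. Given $k$, let $n$ be the largest integer with $nI+n^{3/4}\le\ln k$. From now on $m$ is fixed and $k\to\infty$. Little-oh terms and estimates in $n$ alone may depend on $m$.

Let $\mathcal W=C^n$. For $g\in\mathcal W$, put $\kappa(g)=|\mathcal W|\,\mu^n(g)$ if $\big||g|-hn\big|\le n^{2/3}$, and $\kappa(g)=0$ otherwise. This truncation removes probability $o(1)$ from $\mu^n$. Moreover $\kappa\le e^{nI+O(n^{2/3})}\le ke^{-n^{3/4}/2}$.

Draw $x_1,\dots,x_k,y_1,\dots,y_k$ independently and uniformly from $\mathcal W$. Regard words as points of $\{0,1\}^{mn}$ scaled by $(hn)^{-1/2}$. They lie in a cube $Q$ of squared diameter $R^2=m/h$. Whenever $\kappa(x_i\oplus y_j)>0$, create an *edge* between $i$ and $j$, carrying the data point
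$$q=(1-\theta)y_j+\theta x_i\qquad\text{of weight}\qquad\omega_q=\kappa(x_i\oplus y_j)/k.$$
The weights will be removed at the end.

With $g$ drawn from $\mu^n$, we place the *vertices* of the graph at
$$s_i=\mathbb E\big[(1-\theta)(x_i\oplus g)+\theta x_i\big],\qquad o_j=\mathbb E\big[(1-\theta)y_j+\theta(y_j\oplus g)\big].\tag{9}$$
Call the two sides $S$ and $O$. In this section $O$ serves only to bound the optimum from above.

Each bit of $g$ equals 1 with probability $O(m^{-t})$. Hence the two random points in (9) have total variances $A=(1-\theta)^2v_0$ and $B=\theta^2v_0$, for some $v_0\le1$ with $v_0=1-O(m^{-t})$. Let $A_v=A$ for $v\in S$, and $A_v=B$ for $v\in O$. With $\ell=\frac12-\varepsilon$, we have
$$A-B\le\ell-\varepsilon,\qquad A+\ell\le1+\theta^2-3\varepsilon.\tag{10}$$

**Lemma 3.3.** *Let $N=2m^{2t}$. With probability $1-o(1)$ the following hold, with uniform error terms.*

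(a) *The edges at each vertex have total weight $1+o(1)$.*

(b) *All but $o(k)$ vertices $v$ are* good. *This means that $\Delta(v,v')\ge1-\varepsilon/2$ for every other vertex $v'$, and that for every $z$ within distance $R+2$ of $v$,*
$$\sum_{q\text{ at }v}\omega_q\,\big|\Delta(q,z)-A_v-\Delta(v,z)\big|=o(1).$$

(c) *For every point $z$ of space, there is a set $V_z$ of at most $N$ vertices that meets every edge $q$ with $\Delta(q,z)<A+\ell$.*

**Proof.** (a) For fixed $x\in\mathcal W$, the sum $\sum_j\kappa(x\oplus y_j)/k$ has mean $1-o(1)$ and independent terms of size at most $e^{-n^{3/4}/2}$. By Chernoff's bound it is $1+o(1)$ for all $x\in\mathcal W$ simultaneously. The other side is symmetric.

(b) A uniform word lies within Hamming distance $(1-\varepsilon/4)hn$ of a given word with probability at most
$$e^{\beta(1-\varepsilon/4)hn}Z^n/|\mathcal W|=e^{-nI-\beta\varepsilon hn/4}=o(1/k).$$
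Before scaling, a vertex differs from its word by $O(m^{-t})$ in each coordinate. So a given vertex has the separation property with probability $1-o(1)$.

Now condition on the word of $v$. Let $\tilde q,\tilde q'$ be independent copies of the random point that defines $v$ in (9). For any $f\ge0$, the expectation of $\sum_{q\text{ at }v}\omega_qf(q)$ is at most $\mathbb Ef(\tilde q)$. The same holds for pairs of distinct edges and $(\tilde q,\tilde q')$.

The vector $\tilde q-v$ consists of $n$ independent blocks of mean zero and length $O(n^{-1/2})$. Therefore
$$\mathbb E\big|\Delta(\tilde q,v)-A_v\big|=O(n^{-1/2}),\qquad\mathbb E\big((\tilde q-v)\cdot(\tilde q'-v)\big)^2=O(1/n).$$
All weights are $o(1)$, so both $\sum\omega_q|\Delta(q,v)-A_v|$ and the squared Frobenius norm of $\sum\omega_q(q-v)(q-v)^{\mathsf T}$ have expectation $o(1)$. By Markov's inequality, both are $o(1)$ at all but $o(k)$ vertices. At such a vertex, (a) and Cauchy–Schwarz give $\sum\omega_q|(q-v)\cdot(z-v)|=o(1)$. Expanding $\Delta(q,z)$ about $v$ proves (b).

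(c) Only points $z$ in a ball of radius $R+2$ matter. This ball has an $\varepsilon$-net of size $\exp(O(mn\ln m))$. By (10), if $\Delta(q,z)<A+\ell$, then the net point $z'$ nearest to $z$ has $\Delta(q,z')\le1+\theta^2-\varepsilon/2$. Call an edge with this last property *near* $z'$.

Fix $z'$. In unscaled coordinates, a near edge with $g=x_i\oplus y_j$ satisfies
$$(1-\theta^2)|g|+\Delta(q,z')\le(2-\varepsilon/2)hn+n^{2/3}.$$
Apply the exponential Markov inequality and factor over the $n$ blocks. A given pair $(i,j)$ is a near edge with probability at most
$$|\mathcal W|^{-2}e^{\beta(2-\varepsilon/2)hn+o(n)}(\max F)^n\le k^{-2}e^{-\beta\varepsilon hn/4}.$$
Here we used Lemma 3.2 and $\varepsilon h\ge m^{2-2t}$.

Disjoint pairs are independent. So a matching of $N/2$ near edges exists with probability at most $e^{-\beta\varepsilon hnN/8}\le e^{-\beta m^2n/4}$, which permits a union bound over the net. Take $V_z$ to be the vertex set of a maximal matching of edges near $z'$. □

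Define
$$\tau=\frac\varepsilon4,\qquad\lambda=\frac{\varepsilon^2\tau^2}{10NR^2},\qquad\lambda_0=\frac\lambda5,\qquad r=\Big\lceil m^{t+4}\ln\frac1{\lambda_0}\Big\rceil,\qquad\rho=\lambda_0^2\,9^{-mr}.$$
The next proof adapts the usual argument for small-set expansion of the noisy cube [18]. It uses two known inequalities.

- *Bonami's inequality* [18, Chapter 9]: a polynomial $f$ of degree $j$ in independent uniform signs satisfies $\mathbb Ef^4\le9^j(\mathbb Ef^2)^2$.
- *The matrix Chernoff bound* [19, Theorem 5.1.1]: independent copies $v_1,\dots,v_k$ of a random vector $v$ in dimension $J$, with $|v|^2\le\Lambda$, satisfy
$$\mathbb E\Big\|\frac1k\sum_iv_iv_i^{\mathsf T}\Big\|\le2\big\|\mathbb E\,vv^{\mathsf T}\big\|+\frac{\Lambda\ln J}k.$$

**Lemma 3.4.** *For large $k$, with probability at least $1/2$, the edges between any subsets of $S$ and $O$, each of size at most $\rho k$, have total weight at most $\lambda\rho k$.*

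**Proof.** The *level* of a character of $\mathcal W$ is the number of blocks on which it is nontrivial. There are $n^{O(1)}$ characters of level at most $r$. Let $\kappa_0=\sum(\mathbb E_{\mu^n}\chi)\chi$, summed over these characters, and let $G=\kappa-\kappa_0$. By Lemma 3.1(b), convolution with $G$ has norm at most $\lambda_0+o(1)$ on $L^2(\mathcal W)$ with the uniform probability measure. Also $G^2\le2\kappa\max\kappa+n^{O(1)}$.

Apply the matrix Chernoff bound twice. First apply it to the vectors $G(\cdot\oplus y_j)\in L^2(\mathcal W)$. Then fix words $y_j$ for which the estimate in the proof of Lemma 3.3(a) holds, and apply it to the vectors $k^{-1/2}(G(x_i\oplus y_j))_{j\le k}\in\mathbb R^k$. Their second moment matrix has the same norm as the empirical matrix of the first step. In both steps $\Lambda\le4\max\kappa+n^{O(1)}$ and $\ln J=O(n)$, so the additive term is $o(1)$.

Thus, outside an event of probability $o(1)$, the matrix $(G(x_i\oplus y_j)/k)_{ij}$ has expected squared norm at most $4\lambda_0^2+o(1)$. Its norm is at most $3\lambda_0$ with probability at least $5/9-o(1)$. In that case $G$ contributes at most $3\lambda_0\rho k$ to the weight between the two subsets.

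We turn to $\kappa_0$. By Hoeffding's inequality, with probability $1-o(1)$ every nontrivial character has mean at most $k^{-1/3}$ in absolute value on each of the two samples. Let $U$ index a subset of $S$ of size at most $\rho k$. For $\chi$ of level at most $r$, let $a_\chi=k^{-1}\sum_{i\in U}\chi(x_i)$, and put $f=\sum a_\chi\chi$.

After choosing a basis of $C$, the function $f$ has degree at most $mr$ in independent uniform signs. Expanding $f^4$ in characters and using Bonami's inequality gives
$$\frac1k\sum_{i\le k}f(x_i)^4\le\big(9^{mr}+n^{O(1)}k^{-1/3}\big)|a|^4\le2\cdot9^{mr}|a|^4.$$
By Hölder's inequality,
$$|a|^2=\frac1k\sum_{i\in U}f(x_i)\le\rho^{3/4}(2\cdot9^{mr})^{1/4}|a|.$$
So $|a|^2\le2\lambda_0\rho$. The same holds for the corresponding vector $a'$ of the subset of $O$. Hence $\kappa_0$ contributes at most $k|a||a'|\le2\lambda_0\rho k$. □

### 3.3. The barrier

Fix an outcome satisfying Lemmas 3.3 and 3.4. For a set $T$ of $k$ arbitrary centers, define
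$$\psi_v=\min\{\ell,\Delta(v,T)\},\qquad\Phi(T)=\sum_{s\in S\text{ good}}\psi_s.$$

Good vertices have pairwise squared distances at least $2\ell$. Hence any $j\ge1$ of them have total squared distance at least $(j-1)\ell$ from any point. (A similar packing argument is used in [1].) It follows that for every $z$,
$$\sum_{v\text{ good}}\big(\ell-\Delta(v,z)\big)_+\le\ell.$$
This has two consequences. First, moving one center increases $\Phi$ by less than 1. Second, summing over $z\in T$ gives $\sum_{v\text{ good}}(\ell-\psi_v)\le\ell k$, and so
$$\sum_{v\in O\text{ good}}(\ell-\psi_v)\le\Phi(T)+o(k).\tag{11}$$

Let $p=\lfloor\lambda\rho k\rfloor$ and $\Phi_0=\rho\tau^2k/(2N)$. Then $\Phi_0\ge5R^2p/\varepsilon^2$.

**Lemma 3.5.** *The following hold uniformly in $T$.*

(a) *If $\Phi(T)\le\Phi_0$, then $\Delta(T)\ge Ak+2\varepsilon\Phi(T)-p-o(k)$.*

(b) *If $T$ has a center in $Q$, then $\Delta(T)\le Ak+3R^2\Phi(T)+o(k)$.*

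**Proof.** (a) For each good $s\in S$ within distance $\tau$ of $T$, *mark* one center of $T$ that is this close. The marked centers are distinct, so at most $\Phi(T)/\tau^2+o(k)$ centers are unmarked. Call $o\in O$ *active* if $o\in V_z$ for some unmarked $z\in T$. There are at most $\rho k$ active vertices.

Edges with an endpoint that is not good have total weight $o(k)$, and we ignore them. To every other edge $q$, with endpoints $o$ and $s$, assign the value
$$\begin{cases}A+\psi_s&\text{if $o$ is not active,}\\A-(1-2\varepsilon)(\ell-\psi_o)&\text{if $o$ is active.}\end{cases}$$

Let $z\in T$ be nearest to $q$. If $\Delta(q,z)\ge A+\ell$, then $q$ costs at least its value. Otherwise some endpoint $v$ lies in $V_z$, and we replace $\Delta(q,z)$ by $A_v+\Delta(v,z)$. There are at most $Nk$ such pairs $(z,v)$, so by Lemma 3.3(b) the total error is $o(k)$. The replacement is at least the value of $q$ in each of the three possible cases.

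- If $v=s$, it is at least $A+\psi_s$.
- If $v=o$ and $z$ is marked, then $\Delta(o,z)\ge(\sqrt{1-\varepsilon/2}-\tau)^2\ge1-\varepsilon$. By (10), the replacement is at least $A+\ell$.
- If $v=o$ and $z$ is unmarked, then $o$ is active. By (10), the replacement is at least $A-(\ell-\psi_o)+\varepsilon$, and $\varepsilon\ge2\varepsilon(\ell-\psi_o)$.

By Lemma 3.3(a) and (11), the weighted sum of the values is at least
$$Ak+\Phi(T)-(1-2\varepsilon)\Phi(T)-\sum_{q=(o,s):\ o\text{ active}}\omega_q\psi_s-o(k).$$
The numbers $\psi_s$, for good $s$, lie in $[0,1]$ and sum to at most $\lfloor\rho k\rfloor$. So they form a convex combination of indicator vectors of sets of size at most $\rho k$. By Lemma 3.4, the last sum is at most $\lambda\rho k$.

(b) Send the edges at each good $s\in S$ to the center of $T$ nearest to $s$, and all other edges to a center in $Q$. Since $\Delta(s,T)\le R^2$ and $\ell\ge1/3$, we have $\Delta(s,T)\le3R^2\psi_s$. Now apply Lemma 3.3(a) and (b). □

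We can now remove the weights. For a very large $M$, replace each $q$ by $\lceil M\omega_q\rceil$ distinct points of $Q$ very close to $q$, and divide all distortions by $M$. Every set $T$ in Lemma 3.5 has a center within distance 1 of $Q$. So the resulting changes can be made $o(k)$ uniformly, and the lemma remains valid.

Let $T^*$ minimize the distortion subject to $\Phi\le\Phi_0$. Projecting centers onto $Q$ increases neither quantity, so a minimizer exists inside $Q$. Since $\Phi(S)=0$, Lemma 3.5(b) gives $\Delta(T^*)\le Ak+o(k)$. Part (a) then gives $\Phi(T^*)\le p/\varepsilon$ for large $k$.

Let $T$ be obtained from $T^*$ by moving at most $p$ centers. Then $\Phi(T)\le2p/\varepsilon\le\Phi_0$, and by part (b),
$$\Delta(T)\le Ak+6R^2p/\varepsilon+o(k).$$
On the other hand, by part (a), every $T'$ with $\Phi_0-1<\Phi(T')\le\Phi_0$ has
$$\Delta(T')\ge Ak+9R^2p/\varepsilon-o(k)>\Delta(T).$$

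Run Lloyd's algorithm from $T$, carrying out each stage one center at a time with the assignment frozen. (A center that serves no points may be put anywhere.) No intermediate solution has distortion above $\Delta(T)$, and each move raises $\Phi$ by less than 1. So $\Phi$ can neither enter the interval $(\Phi_0-1,\Phi_0]$ nor jump over it. Every solution reached therefore has $\Phi\le\Phi_0$, and hence distortion at least $\Delta(T^*)$. Thus $T^*$ is strongly $p$-stable.

By Lemma 3.5(a), $\Delta(T^*)\ge Ak-2p$. By Lemma 3.3, $\Delta(O)\le Bk+o(k)$. Since $A/B=(1-\theta)^2/\theta^2$ and $p\le\varepsilon k$, the ratio is at least $9-O(m^{5-t})$. Moreover,
$$\ln\frac1{\lambda\rho}=O(m^{t+5}\ln m)\le m^{t+6}.$$

Given $\alpha$, choose $t$ with $(t-5)/(t+6)>1-\alpha$. Given a small $\gamma$, choose the largest $m=2^b-1$ with $m^{t+6}\le\ln(1/\gamma)$. Then $p\ge\lfloor\gamma k\rfloor$, the dimension is $mn=O_{\alpha,\gamma}(\log k)$, and the ratio is at least
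$$9-O\big((\ln(1/\gamma))^{-(t-5)/(t+6)}\big).$$
This proves Theorem 3.1.

## 4. A tight example for swaps of fixed size

For fixed $p$ the loss in the exponent can be avoided. Here stability refers to swaps with optimal centers, as in Theorem 2.1 and in the example of [15].

**Theorem 4.1.** *For every $p\ge1$ and all sufficiently large $k$, there are instances with*

(i) *a centroidal $p$-stable solution of ratio at least $9-O(\log(2p)/\log k)$;*

(ii) *a $p$-stable solution of ratio at least $9-p\,2^{-\Omega((\log k)^{1/3})}$.*

For fixed $p\ge6480$, part (i) matches Theorem 2.1. Part (ii) shows that the centroidal hypothesis of that theorem cannot be dropped. Both parts rest on the following abstraction of the calculation in [15, Section 3].

**Lemma 4.1.** *Let $D\ge48$, $a\ge0$ and $\theta=\frac14+\frac{a+4}{4D}\le0.3$. Let $S$ and $O$ be the sides of a simple $D$-regular bipartite graph in Euclidean space, with one data point $q$ for each edge $(o_q,s_q)$. Suppose that*

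1. *the $D$ points at each $o\in O$ have centroid $o$ and pairwise squared distances $2\theta^2$;*
2. *$\Delta(q,s_q)$ lies between $(1-\theta)^2(1-1/D)$ and $(1-\theta)^2$;*
3. *$\Delta(q,v)\ge1+\theta^2-3/D$ for all vertices $v\ne o_q,s_q$;*
4. *any $j\le p$ vertices from each side span at most $aj$ edges.*

*Then $O$ is optimal, $S$ is $p$-stable, and $\Delta(S)/\Delta(O)\ge9-O((a+1)/D)$.*

**Proof.** Condition 1 gives $\Delta(q,o_q)=\theta^2(1-1/D)$. The bound in condition 3 is at least 1, so points at different centers of $O$ are at distance at least $1-\theta\ge\sqrt2\,\theta$. Hence any cluster of $j$ data points costs at least $(j-1)\theta^2$, and any solution with $|O|$ centers costs at least $(|P|-|O|)\theta^2$. The set $O$ attains this value. The ratio is at least $(1-\theta)^2/\theta^2$.

In a swap of size $j\le p$, the $jD$ points at inserted centers each gain at most $1-2\theta+1/D$, and no other point gains. At least $j(D-a)$ points each lose at least $2\theta-3/D$. The total change is at least $j((4\theta-1)D-4-2\theta a)\ge0$. □

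Such an example extends to any larger $k$ by adding remote data points, each carrying a center of both solutions.

For part (i), take the cube $\{0,1\}^D$ with $D=\lfloor\log_2k\rfloor+1$. On the edge from an even vertex $y$ to an odd vertex $x$, place the point $(1-\theta)y+\theta x$. Move each vertex to the centroid of its $D$ points. The even vertices give $O$ and the odd ones give $S$. Conditions 1 and 2 are immediate.

For condition 3, take $q=(\theta,0,\dots,0)$. Any cube vertex off this edge has a 1 in some coordinate after the first, and vertices have moved by at most $1/D$ in each coordinate. So
$$\Delta(q,v)\ge(1-1/D)^2+(\theta-1/D)^2\ge1+\theta^2-3/D.$$
In particular $s_q$ serves $q$, and $S$ is centroidal. Any $2j$ vertices of the cube span at most $j\log_2(2j)$ edges [13], so condition 4 holds with $a=\log_2(2p)$.

For part (ii), let $D=2^b$ and $\mathcal X=\mathbb F_D^2\cong\mathbb F_2^{2b}$. Fix an $\mathbb F_2$-subspace $U\subset\mathbb F_D$ of codimension two. For $\lambda\in\mathbb F_D$, let $E_\lambda=\{(u,v):u+\lambda v\in U\}$. These sets have size $M=D^2/4$, any two meet in $M/4$ elements, and their indicators are polynomials of degree two over $\mathbb F_2$.

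Let $\mathcal F$ be the set of maps $\mathcal X\to\mathbb F_2^b$ whose coordinates have degree at most two. A nonzero polynomial of degree at most two is nonzero at $M$ or more places [17].

Use one block of $D$ real coordinates for each $x\in\mathcal X$. For $f\in\mathcal F$, let $s_f$ have in block $x$ the unit vector indexed by $f(x)$, divided by $\sqrt M$. These points form $S$. For each pair $(f,\lambda)$, create a data point $q$ by multiplying the blocks of $s_f$ in $E_\lambda$ by $\theta$. The centers of $O$ are the centroids of the classes
$$\{(f+c\,1_{E_\lambda},\lambda):c\in\mathbb F_2^b\}.$$
The resulting graph is simple and $D$-regular. Conditions 1 and 2 hold, and condition 4 holds with $a=p$. For condition 3 there are three cases.

- Let $v=s_{f'}$ with $f'\ne f$. The two maps differ at $M$ or more places, and each place adds at least $2\theta/M$ to $\Delta(q,s_f)$. So $\Delta(q,v)\ge1+\theta^2$.
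- Let $v$ be the center of another class with the same $\lambda$, containing $(f',\lambda)$. Some coordinate $\phi$ of $f-f'$ is neither $0$ nor $1_{E_\lambda}$. Both $\phi$ and $\phi+1_{E_\lambda}$ have weight at least $M$, so $\phi$ is nonzero at $M/2$ or more places outside $E_\lambda$. Hence $\Delta(q,v)\ge1+\theta^2(1-1/D)$.
- Let $v$ be the center of a class with $\lambda'\ne\lambda$. The blocks in $E_{\lambda'}\setminus E_\lambda$ and $E_\lambda\setminus E_{\lambda'}$ give $\Delta(q,v)\ge\frac34\big(1-1/D+(1-\theta)^2\big)$. This suffices because $\theta\le0.3$.

Finally, $|\mathcal F|=2^{\Theta(b^3)}$. Choosing the largest $b$ with $|\mathcal F|\le k$ proves Theorem 4.1.

## 5. Conclusions

We have shown that swaps of size $o(k)$ cannot improve the limiting factor 9 for Euclidean $k$-means, even with unrestricted new centers and with Lloyd's algorithm run after every swap. For swaps of size $\gamma k$, the worst ratio of a centroidal local optimum is
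$$9-(\ln(1/\gamma))^{-1+o(1)},$$
where first $k\to\infty$ and then $\gamma\to0$. For fixed $p\ge6480$ and swaps with optimal centers, it is $9-\Theta(1/\log k)$.

Several questions remain. We have not determined the factor hidden by the $o(1)$ in the exponent. The threshold 6480 was not optimized, and it would be interesting to know the least $p$ for which Theorem 2.1 holds. It is also open whether the hybrid heuristic, started from a natural random seeding, can reach a strongly stable solution of ratio close to 9 with substantial probability.

## References

[1] S. Ahmadian, A. Norouzi-Fard, O. Svensson, J. Ward, Better guarantees for $k$-means and Euclidean $k$-median by primal-dual algorithms, in: Proc. FOCS, 2017.

[2] A. Anand, M. Charikar, V. Cohen-Addad, R. Gao, F. Grandoni, E. Lee, A. Sharma, E. van Wijland, Spectral dual fitting for $k$-means, arXiv:2607.14654, 2026.

[3] V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, V. Pandit, Local search heuristics for $k$-median and facility location problems, SIAM J. Comput. 33 (2004) 544–562.

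[4] I. Benjamini, H. Duminil-Copin, G. Kozma, A. Yadin, Disorder, entropy and harmonic functions, Ann. Probab. 43 (2015) 2332–2373.

[5] L. Beretta, V. Cohen-Addad, S. Lattanzi, N. Parotsidis, Multi-swap $k$-means++, in: Proc. NeurIPS, 2023.

[6] T. Berger, Rate Distortion Theory, Prentice-Hall, 1971.

[7] V. Cohen-Addad, P.N. Klein, C. Mathieu, Local search yields approximation schemes for $k$-means and $k$-median in Euclidean and minor-free metrics, in: Proc. FOCS, 2016.

[8] T. Conrads, L. Drexler, J. Könen, D.R. Schmidt, M. Schmidt, Local search $k$-means++ with foresight, arXiv:2406.02739, 2024.

[9] U. Feige, G. Schechtman, On the optimality of the random hyperplane rounding technique for MAX CUT, Random Structures Algorithms 20 (2002) 403–440.

[10] P. Fränti, J. Kivijärvi, Randomised local search algorithm for the clustering problem, Pattern Anal. Appl. 3 (2000) 358–369.

[11] Z. Friggstad, M. Rezapour, M.R. Salavatipour, Local search yields a PTAS for $k$-means in doubling metrics, in: Proc. FOCS, 2016.

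[12] A. Gupta, K. Tangwongsan, Simpler analyses of local search algorithms for facility location, arXiv:0809.2554, 2008.

[13] S. Hart, A note on the edges of the $n$-cube, Discrete Math. 14 (1976) 157–163.

[14] P. Indyk, R. Motwani, Approximate nearest neighbors: Towards removing the curse of dimensionality, in: Proc. STOC, 1998.

[15] T. Kanungo, D.M. Mount, N.S. Netanyahu, C.D. Piatko, R. Silverman, A.Y. Wu, A local search approximation algorithm for $k$-means clustering, Comput. Geom. 28 (2004) 89–112.

[16] J. Kleinberg, É. Tardos, Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields, J. ACM 49 (2002) 616–639.

[17] F.J. MacWilliams, N.J.A. Sloane, The Theory of Error-Correcting Codes, North-Holland, 1977.

[18] R. O'Donnell, Analysis of Boolean Functions, Cambridge University Press, 2014.

[19] J.A. Tropp, An introduction to matrix concentration inequalities, Found. Trends Mach. Learn. 8 (2015) 1–230.
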